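# Hyperbolic chaos with the exact visibility graph motifs of noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential visibility graph motifs are used to separate deterministic from stochastic dynamics, because white noise has a universal horizontal visibility graph (HVG) motif profile. We show that smooth deterministic dynamics can reproduce this profile exactly, for all motif sizes at once, and we find how much chaos this takes. The threshold is $h_*=2\sum_{k\ge2}\ln k/[(k+1)(k+2)]\approx1.20$. A hyperbolic system with a Markov measure, such as a hyperbolic toral automorphism with Lebesgue measure, has a $C^\infty$ observable with the profile of white noise if its Kolmogorov–Sinai entropy exceeds $h_*$. Below $h_*$, no system has even a measurable one. For hyperbolic automorphisms of the two-torus, the condition is that the trace has modulus at least 4. Analogous thresholds hold for Gaussian AR(1) noise and for the natural visibility graph of uniform noise. In contrast, large motifs distinguish every real-analytic or Morse observable of a hyperbolic toral automorphism from white noise. Finally, we prove that the HVG motif entropy of the fully chaotic logistic map is strictly smaller than its Lyapunov exponent, contrary to what numerical work had suggested.

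## I. Introduction

Graph representations bring the tools of network science to the study of time series. Among the simplest are the natural and horizontal visibility graphs, VG and HVG [1, 2], and from the start they have been used to decide whether an irregular signal is chaotic or random. The first criteria relied on the degree distribution [2, 3], and exceptions to them were found numerically [4]. Iacovacci and Lacasa [5, 6] introduced a finer descriptor, the frequencies of the subgraphs spanned by $n$ consecutive nodes. They showed that continuous white noise has a universal HVG motif profile and based a randomness test on it. The fully chaotic logistic map passes that test for $n=3$ and fails it for $n=4$. They also proposed a motif entropy, and asked how far visibility analysis is equivalent to the analysis of ordinal patterns [7, 8]. Lacasa and Just [9] later reported numerical evidence that the HVG retains the full Kolmogorov–Sinai (KS) entropy of the logistic map.

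The profiles of all sizes together contain every statistic of the graph. The basic question is therefore whether a deterministic signal must fail the test at *some* size. It is known that chaos and noise can be confused at finite resolution [10] or through their power spectra [11]. Discontinuous observations of chaotic systems can even be exactly random [12]. These facts leave open the case of a smooth observable recorded with unlimited precision, which is the case the method is meant for.

Here we answer the question for hyperbolic systems with Markov measures, except at one critical value of the entropy. Such a system imitates white noise exactly through a $C^\infty$ observable if its KS entropy exceeds the motif entropy of white noise, and cannot if its entropy is smaller. We use two theorems on finitary coding, due to Keane and Smorodinsky [13] and to Meyerovitch and Spinka [14]. They produce a graph with the right law, as a discontinuous function of the state. The new step is that this graph is the visibility graph of a smooth observable, at no cost in entropy.

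The paper is organised as follows. Section II fixes the definitions. Section III proves the threshold theorem for white and coloured noise. Section IV shows that imitation is fragile: for hyperbolic toral automorphisms it fails for all analytic and all Morse observables. Section V treats the natural visibility graph of uniform noise. Section VI shows that the HVG of the fully chaotic logistic map loses entropy. Section VII concludes.

## II. Visibility graphs and motifs

Let $x=(x_t)_{t\in\mathbb Z}$ be a real series. Its VG has node set $\mathbb Z$, and $i<j$ are joined when every point $(k,x_k)$ with $i<k<j$ lies strictly below the chord from $(i,x_i)$ to $(j,x_j)$. Its HVG is the subgraph in which $i<j$ are joined when
$$x_k<\min(x_i,x_j)\quad\text{for all } i<k<j .$$
Nodes keep their time labels. Outside Section V, all graphs are HVGs.

**Definition** *(motif profile and motif entropy [5])*. For a stationary process, the $n$-node motif $M_n$ is the subgraph induced on $\{1,\dots,n\}$, and the profile $\mathbf Z^n$ is its law. The motif entropy is $S=\lim_n H(M_n)/n$, where $H$ is Shannon entropy in natural units.

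**Definition** *(imitation)*. Let $T$ preserve a probability measure $\mu$. An observable $\phi$ *imitates* a stationary process $X$ if the series $\phi(T^t\omega)$, with $\omega$ drawn from $\mu$, has the same profile $\mathbf Z^n$ as $X$ for every $n$.

Imitation means that the two infinite graphs have the same law. Any test that reads only the graph then rejects both series with the same probability, at every sample size. If $\mu$ is ergodic, the motif frequencies along almost every orbit converge to those of $X$.

We record the graph by the *graph process* $G_t=\{j-t: j\text{ is a neighbour of }t\}$, and write $h(G)$ for its KS entropy. A process has *no ties* if its values are almost surely distinct. For a stationary process with no ties, the following hold almost surely.

- Each $t$ has a nearest larger value on each side, at times $a(t)<t<b(t)$. Otherwise the event that no later (or no earlier) value is larger would have positive probability. The first-return map to that event would change $x_0$ strictly monotonically, which a measure-preserving map cannot do.
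- The edges are exactly the pairs $\{a(t),t\}$ and $\{t,b(t)\}$. They do not cross, and the mean degree is 4. In particular $G_t$ takes countably many values.
- The times $a(t)$ and $b(t)$ are the extreme neighbours of $t$. Thus $G_t$ determines the interval $I(t)=\{s:a(t)<s<b(t)\}$.
- If $s\in I(t)$, then $I(s)\subseteq I(t)$.

**Lemma 1.** Let $x$ be such a series. Suppose a real series $z$ satisfies $z_i<z_j$ for every edge $\{i,j\}$ of the HVG of $x$ with $x_i<x_j$. Then $z$ and $x$ have the same HVG.

**Proof.** From any $s\in I(t)$ with $s\ne t$, iterating $b$ or $a$ leads to $t$. Hence $z_s<z_t$. Also $z_t<z_{a(t)}$ and $z_t<z_{b(t)}$. So $a(t)$ and $b(t)$ are the nearest times on each side at which $z$ is at least $z_t$. In any series, the edges are exactly the pairs joining a node to one of these two nearest times. ∎

**Lemma 2.** For a stationary process with no ties, the motif entropy exists and $S=h(G)\le\ln4$.

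The proof is in the Appendix.

## III. Theory

### A. i.i.d.

By white noise we mean i.i.d. variables with a continuous distribution.

**Proposition 1.** The motif entropy of white noise is
$$h_*=2\sum_{k\ge2}\frac{\ln k}{(k+1)(k+2)},\qquad 1.199<h_*<1.209. \tag{1}$$

This constant is the known entropy per node of random binary search trees and random Cartesian trees [15, 16]. We include the short calculation.

**Proof.** The Cartesian tree of $x_1,\dots,x_n$ has the position of the maximum as its root, and is built recursively on the two remaining intervals. It determines $M_n$. Conversely, suppose an interval has its maximum at $v$. The maxima of its two remaining parts are the extreme neighbours of $v$ in that interval. So $M_n$ and the root determine the tree, and the tree entropy $H_n$ differs from $H(M_n)$ by at most $\ln n$.

The root is uniform, and given the root the two subtrees are independent. Thus $H_n=\ln n+K_n$ with $K_n=\frac2n\sum_{k<n}H_k$. This gives
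$$\frac{K_{n+1}}{n+2}=\frac{K_n}{n+1}+\frac{2\ln n}{(n+1)(n+2)},\qquad K_1=0,$$
and hence the series in (1).

Summation by parts gives $h_*/2=\sum_{k\ge2}\frac1{k+1}\ln\frac k{k-1}$. The terms with $k\le10$ add up to $0.50865\ldots$ Since $\frac1k<\ln\frac k{k-1}<\frac1{k-1}$, the remainder lies between $\frac1{11}$ and $\frac12(\frac1{10}+\frac1{11})$. ∎

### B. From graphs to smooth observables

A *smooth system* is a $C^\infty$ diffeomorphism $T$ of a compact manifold $\Omega$, with an invariant Borel probability measure $\mu$. A map from $\Omega$ to a countable set is *almost locally constant* if almost every point has a neighbourhood on which the map is almost everywhere constant.

The series with a given visibility graph form a convex cone. Our plan is to find finitely supported series in the closure of that cone and to add them with positive weights. Since the graph does not depend on the weights, we can let them vanish rapidly wherever the graph jumps.

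**Lemma 3.** On a smooth system, let $\omega\mapsto u^\omega$ be an almost locally constant map into a countable set of finitely supported real sequences on $\mathbb Z$. There exist $\phi\in C^\infty(\Omega)$ and an almost everywhere positive function $w$ such that, for almost every $\omega$ and all $t$,
$$\phi(T^t\omega)=\sum_{v\in\mathbb Z}w(T^v\omega)\,u^{T^v\omega}(t-v), \tag{2}$$
with absolute convergence. If $T$ is a toral automorphism, $\phi$ can be taken in the Gevrey class of any prescribed order $\sigma>1$.

**Proof.** Fix a countable base of coordinate balls. Let $U_1,U_2,\dots$ be those of positive measure on which $u$ is almost everywhere constant, with values $u_1,u_2,\dots$. They cover almost all of $\Omega$. Take a smooth $\psi_k\ge0$ that is positive exactly on $U_k$, and put
$$\phi_k=\sum_j u_k(j)\,\psi_k\circ T^{-j}.$$
The sum is finite, so $\phi_k$ is smooth. Choose $\varepsilon_k>0$ with
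$$\varepsilon_k\big(\|\phi_k\|_{C^k}+(1+\|u_k\|_1)\|\psi_k\|_\infty\big)\le2^{-k}.$$
Set $\phi=\sum_k\varepsilon_k\phi_k$ and $w=\sum_k\varepsilon_k\psi_k$. Then $\phi\in C^\infty$. For almost every $\omega$ and all $k,v$, the inequality $\psi_k(T^v\omega)>0$ implies $u^{T^v\omega}=u_k$. Substituting $j=t-v$ and exchanging the absolutely convergent sums gives (2).

On a torus, take each $\psi_k$ of Gevrey order $\sigma'\in(1,\sigma)$. Linear maps preserve this class, so $\sup_\alpha\|\partial^\alpha\phi_k\|_\infty/|\alpha|!^{\sigma}$ is finite. Add this norm to the bracket that defines $\varepsilon_k$. ∎

**Proposition 2.** Let $X$ be a stationary process with no ties. Suppose a smooth system carries an almost locally constant map $g$ such that $(g\circ T^t)_t$ has the law of the graph process of $X$. Then some $C^\infty$ observable imitates $X$, and its series has no ties.

**Proof.** The graph $(g(T^t\omega))_t$ determines intervals $I(t)$. Apply Lemma 3 with $u^\omega=-\mathbf 1_{I(0)}$. This gives
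$$\phi(T^t\omega)=-\sum_{v\in A_t}w(T^v\omega),\qquad A_t=\{v:t\in I(v)\}. \tag{3}$$
Consider an edge with lower end $i$ and higher end $j$. Then $i\in I(j)$, so $A_j\subseteq A_i$. Moreover $i\in A_i\setminus A_j$. Hence $\phi(T^i\omega)<\phi(T^j\omega)$, and by Lemma 1 the series (3) has the prescribed graph.

To remove ties, multiply the $\varepsilon_k$ by independent uniform variables in $[\frac12,1]$. Fix $s<t$. The symmetric difference of $A_s$ and $A_t$ contains $s$ or $t$. It is finite, because each of its elements is a neighbour of a node in $[s,t]$. Almost every orbit is non-periodic, because the sizes $|I(v)|$ are unbounded along it.

Some $U_k$ therefore contains exactly one of the points $T^v\omega$ with $v$ in that symmetric difference. For this $k$ we have $\phi_k(T^s\omega)\ne\phi_k(T^t\omega)$, so a tie has probability zero over the multipliers. By Fubini's theorem, almost every choice of multipliers works. ∎

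The hypothesis is also necessary. For a continuous observable with no ties, $G_0$ is decided by finitely many strict inequalities, so it is almost locally constant.

### C. Deterministic chaos: the entropy threshold

A countable-valued process $G$ is a *finitary factor* of a process $\eta$ if it is a shift-equivariant function of $\eta$, and $G_0$ is determined by $\eta_{-R},\dots,\eta_R$ for an almost surely finite stopping time $R$.

**Definition** *(finitary noise)*. A finitary noise is a stationary process with no ties whose graph process is a finitary factor of an i.i.d. process.

White noise is an example, since $G_0$ can be read from $x_{a(0)},\dots,x_{b(0)}$. Section III D gives others.

**Definition** *(hyperbolic Markov system)*. This is a smooth system whose measure lives on a transitive, locally maximal hyperbolic set and has the following form. It is the image, under the coding by a Markov partition, of a stationary irreducible Markov chain that gives positive probability to every allowed transition.

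The measure of maximal entropy of any such set qualifies. So does Lebesgue measure for any hyperbolic toral automorphism. For these measures almost every orbit avoids the boundaries of the partition, and the coding is an isomorphism [17]. Every finite block of the itinerary is therefore almost locally constant.

We use two known results.

- **Meyerovitch–Spinka** [14, Theorem 1.2]. Let $G$ be a countable-valued process of finite entropy that is a finitary factor of an i.i.d. process. For every $\varepsilon>0$, it is a finitary factor of a finite-valued i.i.d. process of entropy at most $h(G)+\varepsilon$.
- **Keane–Smorodinsky** [13]. Stationary irreducible finite Markov chains with equal entropy and equal period are finitarily isomorphic.

**Theorem 1.** Let $X$ be a finitary noise with motif entropy $S$. For white noise, $S=h_*$.

1. Every hyperbolic Markov system with KS entropy $h>S$ has a $C^\infty$ observable that imitates $X$ and whose series has no ties.
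2. No measure-preserving system with KS entropy $h<S$ has a measurable observable that imitates $X$.

**Proof.** Let $G$ be the graph process of $X$. By Lemma 2, $h(G)=S$.

For part 1, the first quoted result makes $G$ a finitary factor of a finite-valued i.i.d. process $\eta$ with $h(\eta)<h$. Let $q$ be the period of the itinerary chain. Form the independent product of $\eta$, a finite-valued i.i.d. process of entropy $h-h(\eta)$, and a cyclic rotation of $q$ points. This is an irreducible chain of entropy $h$ and period $q$. By the second quoted result, it is a finitary factor of the itinerary.

Composing the codes, we obtain a copy of $G$ in which $G_0$ is almost surely determined by a finite block of the itinerary. Thus $G_0$ is almost locally constant on $\Omega$, and Proposition 2 applies.

For part 2, an imitating observable makes $G$ a factor of the system, or of its natural extension if the system is not invertible. Entropy cannot increase under factors, so $h\ge S$. ∎

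**Corollary 1.**

1. A hyperbolic automorphism $A$ of the two-torus, with Lebesgue measure, has a $C^\infty$ observable that imitates white noise if and only if $|\operatorname{tr}A|\ge4$. The observable can be taken of any Gevrey order greater than 1.
2. A hyperbolic Markov system with $h>\ln4$ imitates every finitary noise, each through a suitable $C^\infty$ observable.
3. A $C^\infty$ diffeomorphism of a compact surface with topological entropy above $h_*$ has an ergodic invariant measure for which a $C^\infty$ observable imitates white noise. If its topological entropy is below $h_*$, it has none.

**Proof.** If $|\operatorname{tr}A|\le3$, then $h\le\ln\frac{3+\sqrt{13}}2<1.195$. If $|\operatorname{tr}A|\ge4$, then $h\ge\ln(2+\sqrt3)>1.31$. Part 1 now follows from (1), Theorem 1 and Lemma 3. Part 2 follows from $S\le\ln4$.

For part 3, Katok's theorem [18, 19] states that positive topological entropy of such a diffeomorphism is approximated by that of locally maximal hyperbolic sets. Take a transitive piece of entropy above $h_*$, with its measure of maximal entropy. The converse follows from the variational principle. ∎

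For example, the map $(x,y)\mapsto(3x+y,\,2x+y)\bmod1$ has a smooth observable that passes every HVG randomness test exactly as often as white noise does. No observable of Arnold's cat map, or of the fully chaotic logistic map, does so.

**Relation with ordinal patterns.** Nothing similar can happen for ordinal patterns. They determine the ranks $\lim_n\frac1n\#\{t<s\le t+n:x_s<x_t\}$. For white noise these ranks are i.i.d. uniform variables, a process of infinite entropy. So no system of finite entropy has the ordinal statistics of white noise at all orders. The two methods are therefore inequivalent, even when motifs of all sizes are used.

### D. Stochastic processes with correlations

Suppose a process with no ties is an equivariant function of an i.i.d. process, and that each value can be determined to any accuracy by reading finitely many coordinates. Then it is a finitary noise, because $G_0$ is decided by finitely many strict inequalities. This covers the fully chaotic logistic map, with or without additive uniform noise, since its itinerary is i.i.d. The coloured noise studied in [5] needs an argument, because its innovations are unbounded.

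**Proposition 3.** The stationary Gaussian AR(1) process $X_t=\sqrt{1-r^2}\sum_{k\ge0}r^k\xi_{t-k}$, with $0<r<1$, is a finitary noise.

**Proof.** Put $N_t=\lceil|\xi_t|\rceil$ and $R_t=\max_{k\ge0}(N_{t-k}-k)$. Then $R_t=\max(R_{t-1}-1,N_t)$. So $(N_t,R_t)$ is an irreducible aperiodic Markov chain on $\{1\le N\le R\}$, and
$$\mathbb E[e^{R_t}\mid N_{t-1},R_{t-1}]\le e^{-1}e^{R_{t-1}}+\mathbb Ee^{N_0}.$$
The sublevel sets of $R$ are finite, so this drift inequality gives return times with exponential tails [20, Chapter 15].

A stationary, irreducible, aperiodic countable chain with such return times is a finitary factor of an i.i.d. process [21, Theorem 1]. Adjoin independent uniform variables to sample each $\xi_t$ given $N_t$. Since $|\xi_{t-k}|\le R_t+k$ for all $k\ge0$, finitely many coordinates determine $X_t$ to any accuracy. ∎

## IV. Robustness

We now show that imitating observables are necessarily degenerate. Call a node of a motif *exposed* if no edge of the motif passes strictly over it. A node whose value exceeds all earlier values in the window, or all later ones, is exposed.

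For white noise, an exposed node cannot have larger values on both sides in the window, since the nearest two would be joined over it. The values at exposed nodes therefore first increase and then decrease. Hence
$$\mathbb P(M_n\text{ has at least }k\text{ exposed nodes})\le\binom nk\frac{2^{k-1}}{k!}\le\frac{4^n}{k!}. \tag{4}$$
For $k$ proportional to $n$, this is smaller than any exponential. A passage near a periodic orbit produces such motifs at only exponential cost.

**Theorem 2.** Let a $C^2$ diffeomorphism $T$ of a compact manifold preserve a probability measure $\mu$. Assume that, for some $c,D>0$, every ball of radius $r\le1$ has measure at least $cr^D$, as holds for a smooth volume. Let $\phi\in C^2$. Suppose that on some hyperbolic periodic orbit, $d\phi\neq0$ at a point where $\phi$ attains its maximum over that orbit. Then the profile $\mathbf Z^n$ of $\phi$ differs from that of white noise for all large $n$.

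**Proof.** Let $p$ be a point of the orbit, $q$ its period, and $Q=DT^q(p)$. Let $m$ be the maximum of $\phi$ on the orbit, and let $J=\{0\le j<q:\phi(T^jp)=m\}$. The linear forms $\ell_j=d(\phi\circ T^j)_p$, for $j\in J$, are not all zero. So
$$W=\{v:\ell_j(Q^kv)=0\text{ for all }j\in J,\ k\ge0\}$$
is a proper $Q$-invariant subspace of the tangent space at $p$.

The quotient by $W$ contains an invariant line or plane on which $Q$ acts as $\rho$ times an isometry, for a suitable inner product. Here $\rho>0$, and $\rho\ne1$ by hyperbolicity. Choose $v$ whose class is a nonzero vector of that line or plane. After replacing $v$ by some $\pm Q^kv$, we have $\ell_{j_0}(v)>0$ for some $j_0\in J$.

An isometry of a line or plane returns close to its starting point with bounded gaps. Hence there are $C_1,\delta>0$ such that $\ell_j(Q^kv)\le C_1\rho^k$ for all $j\in J$ and $k\ge0$, while $\ell_{j_0}(Q^kv)\ge\delta\rho^k$ on a set of $k$ with bounded gaps. From that set choose $k_1<k_2<\cdots$ with bounded gaps, each so large that
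$$\delta\max(\rho,1/\rho)^{k_{i+1}-k_i}\ge2C_1 .$$

Call the times $kq,\dots,kq+q-1$ block $k$, and call $\ell_j(Q^kv)$ the linear term at time $kq+j$, for $j\in J$. There are two cases.

- If $\rho>1$, the linear term at time $k_{i+1}q+j_0$ exceeds zero and all linear terms in blocks $k\le k_i$, by at least $C_1\rho^{k_i}$.
- If $\rho<1$, the linear term at time $k_iq+j_0$ exceeds zero and all linear terms in blocks $k\ge k_{i+1}$, by at least $C_1\rho^{k_{i+1}}$.

Work in the window $0\le t<n$. Fix $K>1$, independent of $n$, so that these margins are at least $K^{-n}$ and $\|\phi\circ T^t\|_{C^2}\le K^n$ throughout the window. Put $\tau=K^{-3n}$. For every $z$ within $\tau^2$ of $\exp_p(\tau v)$, Taylor's formula gives
$$\phi(T^tz)=\phi(T^tp)+\tau\,d(\phi\circ T^t)_pv+O(\tau K^{-2n}).$$
For large $n$, the comparisons above therefore hold for the true values. The values at times whose residue lies outside $J$ stay below $m$.

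If $\rho>1$, the running maximum from the left thus increases between the ends of blocks $k_i$ and $k_{i+1}$. If $\rho<1$, the running maximum from the right increases between the starts of blocks $k_{i+1}$ and $k_i$. In either case the motif has at least $\gamma n$ exposed nodes, for a constant $\gamma>0$.

These points $z$ have measure at least $c\tau^{2D}=e^{-O(n)}$. By (4), white noise gives the same event probability at most $e^{-\gamma n\ln n+O(n)}$. ∎

If such a system has one hyperbolic periodic orbit, the test therefore detects an open dense set of $C^2$ observables. For toral automorphisms we can say more.

**Corollary 2.** Consider a hyperbolic automorphism $A$ of the $d$-torus with Lebesgue measure. If a $C^2$ observable imitates white noise, its critical set has upper box dimension $d$. In particular, no Morse function and no real-analytic function imitates white noise.

**Proof.** Suppose the critical set $\mathcal C$ has smaller dimension. Then its $r$-neighbourhood has volume $O(r^\alpha)$ for some $\alpha>0$. By Theorem 2, it suffices to find a periodic orbit that avoids $\mathcal C$.

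The fixed points of $A^n$ form a finite subgroup $P_n$. By specification [19], any orbit segment of length $n-O(1)$ is shadowed by the orbit of a point of $P_n$. By hyperbolicity, the two orbits are exponentially close at the middle of the segment. So $P_n$ is $r_n$-dense, with $r_n$ exponentially small in $n$.

The Voronoi cells of $P_n$ have equal volume and lie within $r_n$ of their centres. Hence the fraction of $P_n$ that lies in $\mathcal C$ is $O(r_n^\alpha)$. The fraction whose orbit meets $\mathcal C$ is $O(nr_n^\alpha)$, which tends to zero.

A Morse function has finitely many critical points. A nonconstant analytic function has a proper analytic critical set, of box dimension at most $d-1$. The HVG of a constant function is a path. ∎

Together with Corollary 1, this locates the limit of regularity: every Gevrey order above 1 is possible, and order 1 is not.

The deterministic examples of [5] are interval maps observed directly. These are detected whatever their entropy, by an analogue of forbidden ordinal patterns [22].

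**Proposition 4.** Suppose the domain of an interval map $f$ is partitioned into $\ell$ intervals on each of which $f$ is monotone. Then some motif of size $2\ell+6$ has positive probability for white noise and never occurs along an orbit of $f$.

**Proof.** Let $m=\ell+3$. Take the motif of a series $u_1,\dots,u_m,w_m,\dots,w_1$ with $u_1>w_1>u_2>\dots>u_m>w_m$. In any series with this motif, the edges $u_iw_i$ and $u_{i+1}w_i$ force $w_1>u_2>w_2>\dots>w_m$.

Suppose the series is an orbit, and let $2\le i\le m-2$. The points $u_{i+1}<w_i<u_i$ have images $u_{i+2},w_{i-1},u_{i+1}$, of which the middle one is strictly largest. So $u_i$ and $u_{i+1}$ lie in different pieces. Then $u_2,\dots,u_{m-1}$ lie in $\ell+1$ different pieces, which is impossible. ∎

## V. Natural visibility graphs

The VG depends on amplitudes as well as on order [6], so it might be expected to resist imitation. For uniform noise it does not, even when combined with the HVG.

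**Theorem 3.** Let $X$ be i.i.d. uniform on $[0,1]$. Let $\Gamma$ denote either the VG or the pair (VG, HVG). The motif entropy $S_\Gamma$ of $X$ exists and is finite. Every hyperbolic Markov system with $h>S_\Gamma$ has a $C^\infty$ observable with the same $\Gamma$-motif profiles as $X$, for all sizes. No system with $h<S_\Gamma$ has a measurable one.

**Proof.** *Step 1: coding.* Given $x_0=1-\eta$ and $x_l=1-\zeta$, the nodes $0$ and $l$ are joined in the VG with probability
$$p_l(\eta,\zeta)=\prod_{j=1}^{l-1}\Big[1-\Big(1-\frac jl\Big)\eta-\frac jl\zeta\Big].$$
For $l\ge2$ we have $p_l\le e^{-(l-1)(\eta+\zeta)/2}$ and $|\partial_\eta p_l|\le\frac{l-1}2\min(1,e^{-(l-3)\zeta/2})$. Therefore
$$\mathbb P(0\text{ is joined to }l)\le\frac4{(l-1)^2},\qquad \int_0^1|\partial_\eta p_l|\,d\zeta\le3. \tag{5}$$
By the first bound and the Appendix, the graph process $G$ of $\Gamma$ satisfies $S_\Gamma=h(G)<\infty$. This proves the statement for $h<S_\Gamma$.

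Write $\sigma_x(i,j)=(x_j-x_i)/(j-i)$. The right VG neighbours of $i$ are the times $j$ at which this slope sets a strict record. Almost surely a positive slope $\sigma$ occurs, and then no $j>i+1/\sigma$ is a neighbour. The same holds on the left. So $G$ is a finitary factor of $X$. As in Theorem 1, if $h>S_\Gamma$ the system carries a copy of $G$ with $G_0$ almost locally constant.

*Step 2: cells.* Call $[s,t]$, with $t\ge s+2$, a *cell* if:

- (a) no VG edge joins a node strictly between $s$ and $t$ to a node outside $[s,t]$;
- (b) the $\Gamma$-motif on $[s,t]$ is also the motif of a vector $y$ with $y_s=y_t=0$ and distinct negative values in between.

Fix one such $y$ for each such motif, and extend it by zero. We claim that almost surely every finite set of nodes lies strictly inside a cell.

Let $\delta=1/200$. For $-2n\le s<-n$ and $n<t\le2n$, consider three conditions:

1. $x_s$ and $x_t$ exceed $1-\delta/n$;
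2. every other value in $[-3n,3n]$ is below $1-5\delta/n$;
3. raising $x_s$ and $x_t$ to 1 changes no VG adjacency between $s$ or $t$ and a node in between.

Condition 1 has probability $(\delta/n)^2$. Given it, condition 2 fails with probability at most $30\delta$. Raising an endpoint can only create edges, so by (5) condition 3 fails with probability at most $8n\cdot3\delta/n=24\delta$. The events for the $n^2$ pairs $(s,t)$ are disjoint. So some pair satisfies all three conditions with probability at least $\delta^2/2$.

Such a pair satisfies (b), with $y_j=x_j-1$ for $s<j<t$. For (a), let $i<s<j<t$. If $i\ge-3n$, then $x_s$ exceeds both $x_i$ and $x_j$. If $i<-3n$, then $(s-i)/(j-i)>1/5$, so the chord from $i$ to $j$ has height less than $1-\delta/n$ at $s$. In both cases $s$ blocks the chord. The right side is symmetric.

The event that some cell contains $[-n,n]$ strictly inside it decreases with $n$. The intersection of these events has positive probability and is shift invariant. By ergodicity it has probability one.

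*Step 3: the cone.* For $j\ge i+2$, let $k$ be the largest neighbour of $i$ smaller than $j$ in the prescribed VG. By induction on $j$, a series $z$ has that VG exactly when, for all such $i,j$,
$$\sigma_z(i,j)>\sigma_z(i,k)\ \text{ if $i$ and $j$ are joined},\qquad \sigma_z(i,j)\le\sigma_z(i,k)\ \text{ otherwise}. \tag{6}$$
The vector $y$ of a cell $[s,t]$ satisfies (6) with $>$ weakened to $\ge$. There are three cases.

- If $s\le i<j\le t$, then (6) holds as written, by (b).
- If $s<i<t<j$, then by (a) $j$ is not a neighbour of $i$, and $k$ is the last neighbour of $i$ in the cell. Hence $\sigma_y(i,k)\ge\sigma_y(i,t)=|y_i|/(t-i)\ge\sigma_y(i,j)$.
- In all other cases $y_i=y_k=0$, by (a) and because $s$ is joined to $t$. Also $y_j\le0$, with equality if $j$ is a neighbour of $i$.

When $\Gamma$ includes the HVG, consider also an HVG edge with lower end $i$ and higher end $j$. If neither end is strictly inside the cell, then $y_i=y_j=0$. Otherwise $s<i<t$, since by (b) $s$ and $t$ are higher than the nodes between them. Then $j\in[s,t]$ is an extreme HVG neighbour of $i$, and (b) gives $y_i<y_j$.

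*Step 4: smoothing.* Let $u^\omega$ be the sum of the vectors of the cells with left endpoint 0. There are finitely many, because their right endpoints are neighbours of 0. They are determined by the $G_v$ with $v$ between 0 and the last neighbour of 0. So $u$ is almost locally constant.

Lemma 3 gives a smooth observable whose series is a combination of all cell vectors with positive weights. Each required inequality holds weakly for every cell. By Step 2, each required strict inequality holds strictly for some cell. By (6) and Lemma 1, the series has the prescribed $\Gamma$. ∎

## VI. Motif entropy and permutation entropy: fully chaotic logistic map

For the map $x\mapsto4x(1-x)$ with its invariant density, the permutation entropy, the KS entropy and the Lyapunov exponent all equal $\ln2$ [8]. The numerical results of [9] suggested that the block entropies of the HVG degree sequence have the same rate. They do not. The reason is related to the known loss of entropy for partitions that miss the turning point [23]: the graph often cannot tell on which side of $1/2$ an orbit passes.

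**Theorem 4.** The HVG motif entropy of the fully chaotic logistic map is strictly smaller than $\ln2$. So are the entropy rates of its degree and out-degree sequences.

**Proof.** The conjugacy to the tent map is increasing, so it preserves the HVG. We may therefore take $x_t=g_{e_t}(x_{t+1})$, where $g_0(x)=x/2$, $g_1(x)=1-x/2$, and the $e_t$ are independent fair bits.

Let $x'$ be the orbit obtained by flipping $e_0$, and let $G'$ be its graph process. The formula for entropy relative to a factor gives
$$\ln2-h(G)=H(e_0\mid e_{<0},G)\ge H(e_0\mid e_{\ne0},G)=\mathbb P(G=G')\ln2 .$$
The two degree sequences are factors of $G$. They have finite mean, so their block entropy rates equal their KS entropies. It is thus enough to prove that $\mathbb P(G=G')>0$.

*Step 1: gaps along edges.* Let $\Delta_t$ be the minimum of $|x_s-x_t|$ over the neighbours $s$ of $t$. For $k\ge1$, the function $x_0\mapsto x_k-x_0$ has $2^k$ linear pieces, with slopes of modulus at least $2^k-1$. So $\mathbb P(|x_k-x_0|\le\delta)\le4\delta$.

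The event $x_t>1-2^{-m}$ prescribes $m$ consecutive bits. Hence
$$\mathbb P(b(0)>L)\le2^{-m}+(1-2^{-m})^{\lfloor L/m\rfloor},$$
which is $O(L^{-1/2})$ when $2^m$ is of order $\sqrt L$. The same bound holds for $a(0)<-L$. By stationarity, the expected number of edges at 0 longer than $L$ is twice the sum of these two probabilities. Taking $L$ of order $\delta^{-2/3}$, we get
$$\mathbb P(\Delta_0\le\delta)\le8L\delta+O(L^{-1/2})=O(\delta^{1/3}). \tag{7}$$

*Step 2: a good event.* Put $\varepsilon=2^{-m}$ and $N=6m$, with $m$ large. Consider three conditions:

- (A) $x_1>1-\varepsilon$;
- (B) $x_{-i}<1-2\varepsilon$ for $0\le i\le N$;
- (C) $\Delta_{-i}>2^{1-i}$ for all $i>N$.

Condition (A) has probability $\varepsilon$, and it means $|x_0-\frac12|<\varepsilon/2$. By (7), condition (C) fails with probability $O(2^{-N/3})=O(\varepsilon^2)$.

Given $x_0$ satisfying (A), the point $x_{-i}$ is uniform on $2^i$ preimages. There is one in the middle half of each dyadic interval of length $2^{-i}$. None lies in $[1-2\varepsilon,1]$ unless $2^{-i}\le8\varepsilon$. In that case the fraction lying there is at most $2\varepsilon+2^{-i}\le10\varepsilon$.

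All three conditions therefore hold with probability at least $\varepsilon[1-10(N+1)\varepsilon-O(\varepsilon)]$, which is positive for large $m$.

*Step 3: the flip is invisible.* Assume (A), (B) and (C), and set $x^\theta=(1-\theta)x+\theta x'$ for $0\le\theta\le1$. The values at positive times do not move, and $|x^\theta_{-i}-x_{-i}|\le2^{-i}\varepsilon$. Since the inverse branches are affine, $(x^\theta_t)_{t\le0}$ is an orbit of the tent map.

Consider an edge $s<t$ of the graph of $x$. We show that its two values keep their strict order for all $\theta$.

- If neither end lies in $[-N,0]$, this follows from (C), or from the fact that neither value moves.
- If $-N\le s\le0<t$, then $x_s<x_1$, so $t=1$. Moreover $x^\theta_s<1-\varepsilon<x_1$.
- There remain finitely many edges, those with $-N\le t\le0$.

Suppose one of the remaining edges develops a tie, and take the least $\theta$ at which this happens. By Lemma 1 the graph is unchanged for smaller $\theta$. By continuity, the values between $s$ and $t$ are then at most $x^\theta_s=x^\theta_t$. So $x_t^\theta$ is the largest point of a periodic orbit of the tent map.

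That orbit contains $x_0^\theta$. It therefore contains the image of $x_0^\theta$, which exceeds $1-\varepsilon$. But (B) gives $x_t^\theta<1-\varepsilon$, a contradiction. Every edge thus keeps its order, and Lemma 1 gives $G=G'$. ∎

## VII. Conclusions

Motif entropy has an operational meaning. For a finitary noise, it is the threshold of KS entropy above which a hyperbolic Markov system reproduces the whole motif profile through a smooth observable. For white noise the threshold is low enough that a linear map of the two-torus exceeds it. Hence no test that reads only the HVG can separate white noise from all smooth deterministic dynamics. For uniform noise, adding the VG does not help.

The results also support the test of [5] in several settings. Motifs of some size detect every system of entropy below $h_*$, every piecewise monotone interval map observed directly, and every analytic or Morse observable of a hyperbolic toral automorphism. These statements concern exact profiles and do not give practical sample sizes.

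Several questions remain open. We have not decided the critical case $h=S$, and the imitating observables are not given in closed form. For physical measures that are not Markov, Proposition 2 reduces imitation to a coding problem that we have not treated. Our construction also uses invertibility. Finally, Theorem 4 covers only the fully chaotic logistic map, and the value of its motif entropy is unknown.

## APPENDIX: proof of Lemma 2

Let $G^k_t=G_t\cap[-k,k]$. These finite-valued processes increase to $G$, so $h(G^k)$ increases to $h(G)$. The motif $M_n$ determines $G^k_t$ for $k<t\le n-k$. Hence $h(G)\le\liminf_n H(M_n)/n$.

Conversely, $M_n$ is determined by $G^k_1,\dots,G^k_n$ together with its edges longer than $k$. Since HVG edges do not cross, the long edges can be recovered, by matching parentheses, from the numbers that open and close at each node.

Each of these $2n$ counts has mean at most $\epsilon_k=\mathbb E|G_0\setminus[-k,k]|$. This tends to zero because the mean degree is finite. A nonnegative integer variable of mean at most $\epsilon$ has entropy at most $\kappa(\epsilon)=(1+\epsilon)\ln(1+\epsilon)-\epsilon\ln\epsilon$. So
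$$\limsup_n H(M_n)/n\le h(G^k)+2\kappa(\epsilon_k).$$
Letting $k\to\infty$ gives $S=h(G)$. The motif is a function of the Cartesian tree, and there are at most $4^n$ such trees. Hence $S\le\ln4$.

For the graphs of Theorem 3, the first bound in (5) shows that the indicator of a VG or HVG edge of length $l$ has entropy $O(l^{-2}\ln l)$. This is summable. Thus $H(G_0)<\infty$, and the edges longer than $k$ contribute entropy per node that tends to zero as $k\to\infty$. The same two inequalities give $S_\Gamma=h(G)<\infty$. ∎

## References

[1] L. Lacasa, B. Luque, F. Ballesteros, J. Luque and J. C. Nuño, Proc. Natl. Acad. Sci. USA **105**, 4972 (2008).

[2] B. Luque, L. Lacasa, F. Ballesteros and J. Luque, Phys. Rev. E **80**, 046103 (2009).

[3] L. Lacasa and R. Toral, Phys. Rev. E **82**, 036120 (2010).

[4] M. G. Ravetti, L. C. Carpi, B. A. Gonçalves, A. C. Frery and O. A. Rosso, *Distinguishing noise from chaos: objective versus subjective criteria using horizontal visibility graph*, arXiv:1401.2139.

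[5] J. Iacovacci and L. Lacasa, *Sequential visibility graph motifs*, arXiv:1512.00297.

[6] J. Iacovacci and L. Lacasa, *Sequential motif profile of natural visibility graphs*, arXiv:1605.02645.

[7] C. Bandt and B. Pompe, Phys. Rev. Lett. **88**, 174102 (2002).

[8] C. Bandt, G. Keller and B. Pompe, Nonlinearity **15**, 1595 (2002).

[9] L. Lacasa and W. Just, *Visibility graphs and symbolic dynamics*, arXiv:1704.06467.

[10] M. Cencini, M. Falcioni, E. Olbrich, H. Kantz and A. Vulpiani, Phys. Rev. E **62**, 427 (2000).

[11] P. M. Riechers and J. P. Crutchfield, *Fraudulent white noise: flat power spectra belie arbitrarily complex processes*, arXiv:1908.11405.

[12] D. S. Ornstein and B. Weiss, Bull. Amer. Math. Soc. **24**, 11 (1991).

[13] M. Keane and M. Smorodinsky, *Finitary isomorphisms of irreducible Markov shifts*, Israel J. Math. **34**, 281 (1979).

[14] T. Meyerovitch and Y. Spinka, *Entropy-efficient finitary codings*, arXiv:2201.06542.

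[15] J. C. Kieffer, E.-H. Yang and W. Szpankowski, *Structural complexity of random binary trees*, Proc. IEEE Int. Symp. Inf. Theory (2009).

[16] M. J. Golin, J. Iacono, D. Krizanc, R. Raman, S. S. Rao and S. Shende, *Encoding 2-D range maximum queries*, arXiv:1109.2885.

[17] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Math. 470 (Springer, 1975).

[18] A. Katok, Publ. Math. IHÉS **51**, 137 (1980).

[19] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems* (Cambridge University Press, 1995), Section 18.3 and Supplement.

[20] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability* (Springer, 1993).

[21] O. Angel and Y. Spinka, *Markov chains with exponential return times are finitary*, Ergodic Theory Dynam. Systems **41**, 2918 (2021).

[22] J. M. Amigó, L. Kocarev and J. Szczepanski, Phys. Lett. A **355**, 27 (2006).

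[23] E. M. Bollt, T. Stanford, Y.-C. Lai and K. Życzkowski, Phys. Rev. Lett. **85**, 3524 (2000).
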